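# A Reverse Trace Inequality for Tucker Decomposition with a Prescribed Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized higher-order orthogonal iteration (gHOI) fits orthonormal factors to a given core tensor by Procrustes updates. For matrices, von Neumann's trace inequality solves this fitting problem exactly. For tensors it is NP-hard, and standard approximation techniques lose a factor that grows with the size of the core. We show that this growth can be removed. We first use the latent Schatten 1-norm to define polar spectra of a tensor, and prove a trace inequality for them. We then prove that the inequality reverses up to a factor $O(I^{(N-2)/2})$ for tensors of order $N$ and side $I$, and that this factor is sharp. The main tool is a dimension-free Khintchine-type inequality for multilinear forms in matrices. The result is a randomized polynomial-time algorithm with approximation ratio $O(I^{(N-2)/2})$ for every tensor and every core. Finally, a lower bound against low-degree polynomials gives evidence that no efficient algorithm has a smaller exponent.

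## 1 Introduction

Aligning a tensor with a given core arises in multiway data analysis [3], in the comparison of multipartite quantum states [10], and inside tensor completion algorithms. In particular, Liu et al. [1] regularize the core of a Tucker model. For a fixed core $\mathcal G$, the best factors in their model solve

$$\mathrm{OPT}=\max_{U_n^TU_n=\mathrm{Id}} f(U_1,\dots,U_N),\qquad f=\langle\mathcal X,\ \mathcal G\times_1U_1\cdots\times_NU_N\rangle. \tag{1}$$

Their factor update [1, Eq. (18)] maximizes such a function over one factor at a time. Conventional orthogonal iteration has a starting point with a guarantee, the higher-order SVD [2]. It is natural to ask for a counterpart here: *how well can (1) be solved in the worst case, and is a large core harder to fit than a scalar one?*

For a scalar core, (1) is the tensor spectral norm, which is NP-hard [4]. It can be approximated within $I^{(N-2)/2}$ [5], and within $O((I/\log I)^{(N-2)/2})$ [6]. For a general core of side $R$ we know of no published ratio. The standard approach is to choose $N-2$ factors at random, as in [7], and to optimize the other two by the noncommutative Grothendieck inequality [8]. Its usual analysis gives $(IR)^{(N-2)/2}$ up to logarithms, since each factor has $IR$ entries.

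Two other works are close. Chrétien and Wei [9] extended von Neumann's upper bound to tensors through the singular values of the unfoldings, and studied its equality case. Chizewer et al. [10] approximate very small distances between two third-order orbits within $O(I^8)$ when one tensor is random. Neither result gives a worst-case ratio for (1).

We obtain the ratio $O(I^{(N-2)/2})$ for every core, together with a computable upper bound that certifies it. For $R=I$ this is the square root of the standard bound. We also prove that the gap of the certificate is sharp. Optimality among all efficient algorithms is supported by a low-degree lower bound; we do not prove NP-hardness at this ratio.

## 2 Notations and Background

Let $N\ge3$, $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ and $\mathcal G\in\mathbb R^{R_1\times\cdots\times R_N}$, with $R_n\le I_n\le I$. The mode-$n$ unfolding is $\mathcal X_{(n)}$, and $\mathcal X_{(mn)}$ is the unfolding whose rows are indexed by the two modes $m,n$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the Schatten 1-norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The positive constants $c_N,C_N$ depend only on $N$, may change from line to line, and are not optimized.

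### 2.1 Procrustes Updates

Let $\nabla_jf$ be the matrix with $f=\langle\nabla_jf,U_j\rangle$. It does not depend on $U_j$. The maximum of $f$ over $\|U_j\|\le1$ is $\|\nabla_jf\|_*$, attained at a polar factor of $\nabla_jf$ with orthonormal columns. We call this replacement the *Procrustes update*. Updating every mode once turns any matrices of norm at most one into feasible factors, without decreasing $f$.

### 2.2 The Latent Schatten 1-Norm

The latent norm and its dual description [11] are

$$\|\mathcal X\|_{\rm lat}=\min_{\mathcal X=\sum_n\mathcal X^n}\sum_n\|\mathcal X^n_{(n)}\|_*=\max\{\langle\mathcal X,\mathcal Z\rangle:\ \|\mathcal Z_{(n)}\|\le1\text{ for all }n\}. \tag{2}$$

Both problems are semidefinite programs. In [1] this norm defines a competing method. Here it supplies the starting point for the Procrustes updates.

## 3 Core Tensor Alignment by Polar Spectra

### 3.1 Formulation

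**Definition 1.** *A polar factor of $\mathcal X$ is any maximizer $\mathcal Z$ in (2). The corresponding mode-$n$ modulus is $H_n=\mathcal X_{(n)}\mathcal Z_{(n)}^T$, and its eigenvalues form the mode-$n$ polar spectrum.*

The moduli are symmetric and positive semidefinite by Lemma 1 below, and each has trace $\|\mathcal X\|_{\rm lat}$. For a matrix, the polar spectra are the singular values.

Fix a polar factor $\mathcal Z$ of $\mathcal X$ with moduli $H_n$, and a polar factor $\mathcal Y$ of $\mathcal G$ with moduli $K_n$. Put

$$V_n=\sum_{i=1}^{R_n}\lambda_i(H_n)\lambda_i(K_n),\qquad V=\sum_{n=1}^NV_n.$$

**Theorem 1.** *For all $\mathcal X$ and $\mathcal G$, we have $\mathrm{OPT}\le\frac32V$.*

The proof is in Appendix A.

### 3.2 A Randomized Alignment Algorithm

The algorithm matches the eigenvectors of the moduli in one mode, optimizes a second mode, and starts the others at random.

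---

**Algorithm 1** Polar alignment for problem (1)

**Input:** $\mathcal X$, $\mathcal G$ and a number of trials $T$.

1. Solve (2) for both tensors, and form $H_n$, $K_n$ and $V$.
2. For each ordered pair of modes $n\ne j$, repeat the following $T$ times.
   - Set $U_n=\sum_{i\le R_n}\varepsilon_ip_iq_i^T$. Here $p_i,q_i$ are ordered orthonormal eigenvectors of $H_n,K_n$, and the $\varepsilon_i$ are independent uniform signs.
   - For $m\ne n,j$, draw an $I_m\times R_m$ matrix $\Gamma_m$ of independent uniform signs, and set $U_m=\Gamma_m/\|\Gamma_m\|$.
   - Apply the Procrustes update to mode $j$, and then to each other mode.

**Output:** the factors with the largest value of $f$, and the bound $\frac32V$.

---

### 3.3 A Multilinear Khintchine-Type Inequality

The analysis needs a random gradient $\nabla_jf$ with a large Schatten 1-norm. A given mode may fail to provide one. For example, if $f=p(U_1)^TU_2\,q(U_3)$ with linear vector-valued maps $p,q$, then $\nabla_2f$ has rank at most one. The next theorem shows that the modes cannot all fail.

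Consider a multilinear form $F(x,M_1,\dots,M_k)$ in one vector and $k$ matrices. Its coefficient tensor $\mathcal F$ has one mode for $x$, called the *root* and numbered $0$. It has two further modes for each matrix, called *legs*.

**Theorem 2.** *Let $\mathcal W$ have the same shape as $\mathcal F$, with $\|\mathcal W_{(v)}\|\le1$ for each of the $2k$ legs $v$. If all entries of $x,M_1,\dots,M_k$ are independent uniform signs, then*

$$\langle\mathcal F,\mathcal W\rangle\le C_k\sum_{j=1}^k\mathbb E\|\nabla_{M_j}F\|_*,$$

*where $C_k$ depends only on $k$.*

The proof is in Appendix B. The case $k=1$ is the noncommutative Khintchine inequality of Lust-Piquard and Pisier [12]. Its known iterated forms [13] treat one fixed $j$ and require bounds on unfoldings along groups of modes. Theorem 2 requires bounds on single legs only, and these are what (2) provides.

## 4 Theoretical Analysis

### 4.1 Approximation Guarantee

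**Theorem 3.** *For all $\mathcal X$ and $\mathcal G$,*

$$c_N\,I^{-(N-2)/2}\,V\ \le\ \mathrm{OPT}\ \le\ \tfrac32V. \tag{3}$$

*If $T\ge2^{N+2}\log(1/\delta)$, then with probability at least $1-\delta$, Algorithm 1 returns feasible factors whose value is at least the left side of (3).*

The proof is in Appendix C. For fixed $N$, Algorithm 1 is therefore a polynomial-time $O(I^{(N-2)/2})$-approximation. It needs no assumption on rank, conditioning or incoherence. Further Procrustes updates with the same core preserve the guarantee.

### 4.2 A Universal Overlap Bound

Pad both spectra with zeros to length $I$. Chebyshev's sum inequality and a test of (2) with a multiple of $\mathcal X$ give

$$V_n\ge\frac{\|\mathcal X\|_{\rm lat}\|\mathcal G\|_{\rm lat}}{I},\qquad \|\mathcal X\|_{\rm lat}\ge\frac{\|\mathcal X\|_F^2}{\max_n\|\mathcal X_{(n)}\|}. \tag{4}$$

Substituting these into (3) proves the following.

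**Corollary 1.** *We always have $\mathrm{OPT}\ge c_NI^{-N/2}\|\mathcal X\|_{\rm lat}\|\mathcal G\|_{\rm lat}$. In particular, suppose both tensors have unit Frobenius norm and all their mode unfoldings have norm at most $2/\sqrt I$. Then $\mathrm{OPT}\ge c_NI^{-(N-2)/2}$.*

For $R_n=I_n=I$, uniformly random factors give a root mean square overlap of $I^{-N/2}$. Any two such tensors can thus be aligned better than chance by a factor of order $I$.

## 5 Synthetic Tensors

We examine the limits of Theorem 3 analytically, on Gaussian data with $R_n=I_n=I$. Let $\mathbb P_\rho$ be the law of the pair $(\mathcal X,\mathcal G)$ given by

$$\mathcal X=\rho\,\mathcal G\times_1Q_1\cdots\times_NQ_N+\sqrt{1-\rho^2}\,\mathcal E.$$

The entries of $\mathcal G$ and $\mathcal E$ are standard Gaussian, the $Q_n$ are Haar orthogonal matrices, and all are independent.

### 5.1 Sharpness of the Inequality

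**Theorem 4.** *Under $\mathbb P_0$, with probability tending to one as $I\to\infty$, we have $V\ge c_NI^N$ and $\mathrm{OPT}\le C_NI^{N/2+1}$. Hence the lower bounds in (3) and Corollary 1 are sharp up to constants.*

### 5.2 Evidence of Computational Optimality

**Theorem 5.** *(I) Let $t\to\infty$ with $t\le I^{(N-2)/2}$. Any algorithm for (1) that attains the ratio $I^{(N-2)/2}/t$ with high probability distinguishes $\mathbb P_\rho$ from $\mathbb P_0$ with vanishing error, for $\rho=C_N/t$.*

*(II) For $0<\rho\le1$, every polynomial $p(\mathcal X,\mathcal G)$ of degree at most $\rho^{-4/(N-2)}$ satisfies*

$$|\mathbb E_\rho\,p-\mathbb E_0\,p|\le C_N\,\rho^2\sqrt{\mathrm{Var}_0\,p}.$$

Both theorems are proved in Appendix D. Improving our ratio by $I^\epsilon$ would solve a testing problem on which all polynomials of degree $c_NI^{4\epsilon/(N-2)}$ have vanishing advantage. Such a bound is standard evidence of hardness [19], but it does not rule out all algorithms.

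## 6 Conclusions

We studied the factor problem underlying gHOI, and showed that an arbitrary core can be fitted with the same approximation exponent as is known for a scalar core. The polar spectra give both the starting point and the certificate, through a trace inequality that reverses with a sharp loss. Two questions remain: whether the exponent is optimal under a worst-case complexity assumption, and whether a few SVDs can replace the convex program (2).

# Supplementary Materials

## Appendix A: Proof of Theorem 1

We begin with the optimality conditions of (2). With two summands, this factorization is known from work on Khintchine inequalities [14].

**Lemma 1.** *There are matrices $A_n\succeq0$ such that*

$$\mathcal X=\sum_n\mathcal Z\times_nA_n,\qquad H_n=A_n+\sum_{m\ne n}(\mathcal Z\times_mA_m^{1/2})_{(n)}(\mathcal Z\times_mA_m^{1/2})_{(n)}^T. \tag{5}$$

*In particular, $H_n\succeq A_n\succeq0$.*

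*Proof.* Take a minimizing decomposition in (2). Equality of the two optimal values forces $\langle\mathcal X^n,\mathcal Z\rangle=\|\mathcal X^n_{(n)}\|_*$ for each $n$. Let $\mathcal X^n_{(n)}=P\Sigma Q^T$ be a compact SVD. Since $\|\mathcal Z_{(n)}\|\le1$, this equality implies $P^T\mathcal Z_{(n)}=Q^T$ and $\mathcal Z_{(n)}Q=P$. With $A_n=P\Sigma P^T$ we obtain

$$\mathcal X^n_{(n)}=A_n\mathcal Z_{(n)},\qquad \mathcal X^n_{(n)}\mathcal Z_{(n)}^T=A_n. \tag{6}$$

The first identity gives the decomposition of $\mathcal X$. Substituting it into the definition of $H_n$ and using the second gives (5). □

**Proof of Theorem 1:**

Let $B_n$ be the matrices of Lemma 1 for $\mathcal G$, and fix feasible factors $U_n$. Multiply $\mathcal G$ and $\mathcal Y$ by these factors in every mode, and replace $B_n,K_n$ by $U_nB_nU_n^T$ and $U_nK_nU_n^T$. This preserves (5), the bounds $\|\mathcal Y_{(n)}\|\le1$, and all nonzero eigenvalues. It therefore suffices to bound

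$$\langle\mathcal X,\mathcal G\rangle=\sum_{m,n}\langle\mathcal Z\times_mA_m,\ \mathcal Y\times_nB_n\rangle.$$

A term with $m=n$ is at most

$$\|A_nB_n\|_*\le\sum_i\lambda_i(A_n)\lambda_i(B_n)\le V_n.$$

For $m\ne n$, let $D$ denote multiplication by $A_m^{1/2}$ in mode $m$ and by $B_n^{1/2}$ in mode $n$. The two multiplications commute, so the term equals

$$\langle D\mathcal Z,D\mathcal Y\rangle\le\tfrac12\big(\|D\mathcal Z\|_F^2+\|D\mathcal Y\|_F^2\big).$$

By (5), these upper bounds sum over $m\ne n$ to

$$\tfrac12\sum_n\big(\langle H_n-A_n,B_n\rangle+\langle A_n,K_n-B_n\rangle\big)\le\tfrac12\sum_n\langle H_n,K_n\rangle\le\tfrac12V.$$

The first inequality holds because $A_n$, $B_n$, $H_n-A_n$ and $K_n-B_n$ are positive semidefinite. The second is von Neumann's inequality. Adding the terms with $m=n$ gives $\frac32V$. □

## Appendix B: Proof of Theorem 2

We substitute random signs into one argument at a time. After a splitting, each substitution destroys the bound on at most one leg, and the matrix containing that leg is substituted next. The splitting was suggested by the operator form of weak monotonicity of entropy [15], and the order of substitution by the pendant-pair argument for minimum cuts [16].

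**Lemma 2.** *Let $\mathcal W$ have a root $0$ and legs $1,\dots,L$, with $\|\mathcal W_{(v)}\|\le1$ for every leg. Then $\mathcal W=\sum_{u=1}^L\mathcal W^u$, where*

$$\|\mathcal W^u_{(v)}\|\le L\quad\text{and}\quad\|\mathcal W^u_{(0v)}\|\le L\qquad\text{for all legs }v\ne u.$$

*Proof.* Fix $u$, and write the SVD of $\mathcal W_{(0u)}$ as $\mathcal W=\sum_s\sigma_s\,\phi_s\otimes\psi_s$. Let $\mathcal T^u$ be the part with $\sigma_s>1$. All sums over $s$ below run over this part.

The tensor $\mathcal T^u$ is obtained from $\mathcal W$ by an orthogonal projection acting on the modes $\{0,u\}$. It is also obtained by one acting on the remaining modes. Hence, for every leg $v$ including $u$, the matrix $\mathcal T^u_{(v)}$ is $\mathcal W_{(v)}$ multiplied on the right by a projection. So $\|\mathcal T^u_{(v)}\|\le1$.

Let $v\ne u$. View $\phi_s$ as a matrix $\Phi_s$ with rows indexed by the root, and $\psi_s$ as a matrix $\Psi_s$ with rows indexed by $v$. The row Gram matrices of $\mathcal T^u_{(u)}$ and $\mathcal T^u_{(v)}$ are

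$$\sum_s\sigma_s^2\Phi_s^T\Phi_s\preceq\mathrm{Id},\qquad\sum_s\sigma_s^2\Psi_s\Psi_s^T\preceq\mathrm{Id}.$$

Moreover, $\mathcal T^u_{(0v)}=\sum_s\sigma_s(\mathrm{Id}\otimes\Psi_s)(\Phi_s\otimes\mathrm{Id})$ is a block row times a block column. Since $\sigma_s\le\sigma_s^2$,

$$\|\mathcal T^u_{(0v)}\|\le\Big\|\sum_s\sigma_s\Psi_s\Psi_s^T\Big\|^{1/2}\Big\|\sum_s\sigma_s\Phi_s^T\Phi_s\Big\|^{1/2}\le1.$$

Set $\mathcal W^u=\mathcal T^u$ for $u\ge2$, and $\mathcal W^1=\mathcal W-\sum_{u\ge2}\mathcal T^u$. The bounds for $\mathcal W^1$ follow from the triangle inequality, because $\|(\mathcal W-\mathcal T^v)_{(0v)}\|\le1$ by construction. □

The next lemma extends the truncation method of Haagerup and Musat [17] to several legs at once. Its moment estimate uses the familiar splitting into creation and annihilation parts; see also [18].

**Lemma 3.** *Let $\mathcal W$ have a root $0$, $L$ designated legs, and possibly other modes. Suppose $\|\mathcal W_{(v)}\|\le1$ and $\|\mathcal W_{(0v)}\|\le1$ for each designated leg $v$. Let $\mathcal W_s$ be the slices along the root, and let $\varepsilon$ be a uniform sign vector. Then there is a tensor-valued function $\widetilde{\mathcal W}(\varepsilon)$ with*

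$$\mathbb E\,\varepsilon_s\widetilde{\mathcal W}(\varepsilon)=\mathcal W_s,\qquad\|\widetilde{\mathcal W}(\varepsilon)_{(v)}\|\le64L$$

*for all $s$, all $\varepsilon$ and all designated $v$.*

*Proof.* Put $\mathcal W(\varepsilon)=\sum_s\varepsilon_s\mathcal W_s$ and $S_v=\mathcal W(\varepsilon)_{(v)}$. Write $\|x\|_{L_2}^2=\mathbb E\|x\|_F^2$. We first show that

$$\|S_vx\|_{L_2}\le4\|x\|_{L_2},\qquad\|S_v^Tx\|_{L_2}\le4\|x\|_{L_2} \tag{7}$$

for every vector- or matrix-valued polynomial $x(\varepsilon)$ of degree at most two and of the appropriate size.

Write $S_v=\sum_s\varepsilon_sD_s$. The hypotheses say that $\sum_sD_sD_s^T\preceq\mathrm{Id}$ and $\sum_sD_s^TD_s\preceq\mathrm{Id}$. If $x$ has Walsh coefficients $x_J$, then $S_vx$ has coefficients

$$\sum_{s\in J}D_sx_{J\setminus s}+\sum_{s\notin J}D_sx_{J\cup s}.$$

By Cauchy–Schwarz, the squared norms of the first sums total at most $3\sum_{J,s}\|D_sx_J\|_F^2\le3\|x\|_{L_2}^2$. Those of the second sums total at most $\sum_J\sum_{s\notin J}\|x_{J\cup s}\|_F^2\le2\|x\|_{L_2}^2$. Since $\sqrt3+\sqrt2<4$, and the hypotheses are symmetric under transposition, (7) follows.

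Let $\tau=32L$, and let $P_v$ be the spectral projection of $S_vS_v^T$ for the interval $[0,\tau^2]$. Let $\Pi$ apply $P_v$ in every designated leg. Then $\|(\Pi\mathcal W(\varepsilon))_{(v)}\|\le\tau$. Define a remainder $\mathcal R$ by its slices

$$\mathcal R_s=\mathcal W_s-\mathbb E\,\varepsilon_s\Pi\mathcal W(\varepsilon)=\mathbb E\,\varepsilon_s(\mathrm{Id}-\Pi)\mathcal W(\varepsilon).$$

Fix $v$, and let $\Pi'$ be the product of the projections in the other designated legs. Each of $\|\mathcal R_{(v)}\|$ and $\|\mathcal R_{(0v)}\|$ has the form

$$\mathbb E\,x^T(S_v-P_vS_v\Pi')y=\mathbb E\,x^T(\mathrm{Id}-P_v)S_v\Pi'y+\mathbb E\,x^TS_v(\mathrm{Id}-\Pi')y. \tag{8}$$

Here $\|x\|_{L_2}=\|y\|_{L_2}=1$, one of the two vectors is constant, and the other is linear in $\varepsilon$. By the definition of the projections, for every $\varepsilon$,

$$\|S_v^T(\mathrm{Id}-P_v)x\|\le\tau^{-1}\|S_vS_v^Tx\|,\qquad\|(\mathrm{Id}-\Pi')y\|\le\tau^{-1}\sum_{w\ne v}\|S_w^Ty_{(w)}\|_F.$$

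In the second bound $y$ is viewed as a tensor, and $w$ runs over the designated legs. By (7) and Cauchy–Schwarz, (8) is at most $16/\tau+16(L-1)/\tau=1/2$.

Thus $2\mathcal R$ satisfies the hypotheses of the lemma. Repeat the construction on the successive remainders and sum the resulting geometric series. This gives $\widetilde{\mathcal W}$ with the bound $2\tau=64L$. □

**Proof of Theorem 2:**

We use induction on $k$. Put $\mathcal F(\varepsilon)=\sum_s\varepsilon_s\mathcal F_s$.

If $k=1$, with legs $a$ and $b$, then $\|\mathcal W_{(0a)}\|=\|\mathcal W_{(b)}\|$ and $\|\mathcal W_{(0b)}\|=\|\mathcal W_{(a)}\|$. Lemma 3 applies directly and gives

$$\langle\mathcal F,\mathcal W\rangle=\mathbb E\langle\mathcal F(\varepsilon),\widetilde{\mathcal W}(\varepsilon)\rangle\le128\,\mathbb E\|\nabla_{M_1}F\|_*.$$

Let $k\ge2$, and split $\mathcal W$ by Lemma 2 with $L=2k$. Fix a leg $u$, and let $M_r$ be the matrix to which it belongs. Apply Lemma 3 to $\mathcal W^u/(2k)$, designating the legs of the other $k-1$ matrices. After rescaling, we have

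$$\langle\mathcal F,\mathcal W^u\rangle=\mathbb E\langle\mathcal F(\varepsilon),\widetilde{\mathcal W}^u(\varepsilon)\rangle,$$

with $\|\widetilde{\mathcal W}^u(\varepsilon)_{(v)}\|\le256k^2$ on those legs.

For fixed $\varepsilon$, merge the two legs of $M_r$ into a new root. Then $\mathcal F(\varepsilon)$ is the coefficient tensor of a form in the vector $\mathrm{vec}(M_r)$ and $k-1$ matrices. The induction hypothesis places no condition on the root, so it applies. Averaging over $\varepsilon$ gives

$$\langle\mathcal F,\mathcal W^u\rangle\le256k^2C_{k-1}\sum_{j\ne r}\mathbb E\|\nabla_{M_j}F\|_*.$$

Summing over $u$ proves the theorem with $C_k=512k^3C_{k-1}$. □

## Appendix C: Proof of Theorem 3

*Proof.* Fix $n$, and let $p_i,q_i$ be as in Algorithm 1. For $i\le R_n$ define the slices

$$\mathcal X_i=\mathcal X\times_np_i^T,\quad\mathcal Z_i=\mathcal Z\times_np_i^T,\quad\mathcal G_i=\mathcal G\times_nq_i^T,\quad\mathcal Y_i=\mathcal Y\times_nq_i^T.$$

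Substitute $U_n=\sum_i\varepsilon_ip_iq_i^T$ into $f$. The result is a multilinear form in $\varepsilon$ and $N-1$ matrices, with coefficient tensor $\mathcal F=\sum_ie_i\otimes\mathcal X_i\otimes\mathcal G_i$. We test it against

$$\mathcal W=\sum_ie_i\otimes\mathcal Z_i\otimes\mathcal Y_i.$$

The constraints in (2) give $\|\mathcal Z_i\|_F\le1$ and $\|\mathcal Y_i\|_F\le1$. For the leg $v$ given by mode $m\ne n$ of $\mathcal Z$,

$$\mathcal W_{(v)}\mathcal W_{(v)}^T=\sum_i\|\mathcal Y_i\|_F^2\,(\mathcal Z_i)_{(m)}(\mathcal Z_i)_{(m)}^T\preceq\mathcal Z_{(m)}\mathcal Z_{(m)}^T\preceq\mathrm{Id}.$$

The same argument applies to the legs of $\mathcal Y$. Furthermore,

$$\langle\mathcal F,\mathcal W\rangle=\sum_i(p_i^TH_np_i)(q_i^TK_nq_i)=V_n.$$

Choose $n$ with $V_n\ge V/N$. By Theorem 2, some $j\ne n$ satisfies $\mathbb E\xi\ge c_NV$, where $\xi=\|\nabla_jf\|_*$ is evaluated at $U_n$ and the unnormalized sign matrices $\Gamma_m$.

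The $L_2$ norm of a Rademacher sum in any normed space is at most $\sqrt2$ times its $L_1$ norm [20]. Apply this to each of the $N-1$ groups of signs, using Minkowski's inequality between applications. This gives $\mathbb E\xi^2\le2^{N-1}(\mathbb E\xi)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(\xi\ge\tfrac12\mathbb E\xi)\ge2^{-N-1}.$$

Also $\mathbb E\|\Gamma_m\|\le C\sqrt I$ for an absolute constant $C$ [21]. By Markov's inequality, all $\|\Gamma_m\|$ are at most $C_N\sqrt I$ outside an event of probability $2^{-N-2}$. Hence, with probability at least $2^{-N-2}$, the update of mode $j$ reaches the value

$$\frac{\xi}{\prod_{m\ne n,j}\|\Gamma_m\|}\ge c_NI^{-(N-2)/2}V.$$

The remaining updates make the factors feasible without lowering this value. All $T$ trials fail with probability at most $\exp(-T2^{-N-2})\le\delta$. This proves the algorithmic claim and the lower bound in (3). The upper bound is Theorem 1. □

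**Precision.** Exact solutions of (2) are not needed. Normalize both tensors in Frobenius norm, so that matching their largest entries gives $\mathrm{OPT}\ge I^{-N}$. Take feasible primal and dual points with duality gap $\eta\le1$.

The singular triples $(\sigma_i,a_i,b_i)$ of $\mathcal X^n_{(n)}$ then satisfy $\sum_i\sigma_i(1-a_i^T\mathcal Z_{(n)}b_i)\le\eta$. Both $\|b_i-\mathcal Z_{(n)}^Ta_i\|^2$ and $\|a_i-\mathcal Z_{(n)}b_i\|^2$ are at most $2(1-a_i^T\mathcal Z_{(n)}b_i)$. So (6) holds up to $O(\sqrt\eta)$ in Frobenius norm.

Using the symmetric parts of the moduli, Theorem 1 acquires an additive error $\mathrm{poly}(I)\sqrt\eta$. The lower bound above uses only the feasibility of $\mathcal Z$ and $\mathcal Y$. An inverse polynomial $\eta$ therefore suffices.

## Appendix D: Proofs of Theorems 4 and 5

**Proof of Theorem 4:**

By standard Gaussian estimates [21], with probability tending to one both tensors have squared Frobenius norm $(1+o(1))I^N$, and all their mode unfoldings have norm $(1+o(1))I^{(N-1)/2}$. Then (4) gives $V\ge c_NI^N$. After normalization, the tensors also satisfy the hypotheses of Corollary 1.

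The unit ball of the spectral norm has a $1/(2N)$-net with at most $(4N+1)^{I^2}$ points. By multilinearity, $\mathrm{OPT}$ is at most twice the maximum of $|f|$ over $N$-tuples from this net. Given $\mathcal G$, each such value of $f$ is a centered Gaussian with variance at most $\|\mathcal G\|_F^2$. A union bound gives $\mathrm{OPT}\le C_NI\|\mathcal G\|_F$ with probability tending to one. □

**Proof of Theorem 5:**

**I.** Let $C_0$ be the constant in the upper bound of Theorem 4, and take $\rho=4C_0/t$. Under $\mathbb P_\rho$, the value $f(Q_1,\dots,Q_N)$ equals $\rho\|\mathcal G\|_F^2$ plus a centered Gaussian with conditional variance at most $\|\mathcal G\|_F^2$. Since $\rho I^{N/2}\to\infty$, we have $\mathrm{OPT}\ge\rho I^N/2$ with probability tending to one.

The algorithm then returns a value of at least $2C_0I^{N/2+1}$. Under $\mathbb P_0$ its value is at most $C_0I^{N/2+1}$ with probability tending to one. Thresholding this value is the required test.

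**II.** We count invariants, following the approach of [22]. Let $\mathcal H_k$ be the space of Hermite polynomials of pure degree $k$ in one tensor. Let $\Pi_k$ be the orthogonal projection onto its $O(I)^N$-invariant subspace, and let $d_k$ be the rank of $\Pi_k$. For $h\in\mathcal H_k$ and any polynomial $h'$, Mehler's formula and averaging over the $Q_n$ give

$$\mathbb E_\rho\,h(\mathcal X)h'(\mathcal G)=\rho^k\langle\Pi_kh,h'\rangle_{L_2}.$$

Let $D=\deg p$, and expand $p$ in the product Hermite basis. Cauchy–Schwarz gives

$$|\mathbb E_\rho\,p-\mathbb E_0\,p|^2\le\mathrm{Var}_0(p)\sum_{1\le k\le D/2}\rho^{2k}d_k. \tag{9}$$

As a representation, $\mathcal H_k$ is the $k$th symmetric power of $(\mathbb R^I)^{\otimes N}$. Changing the sign of one factor shows that $d_k=0$ for odd $k$.

For $k=2m$, the invariants of $O(I)$ in $(\mathbb R^I)^{\otimes 2m}$ are spanned by the perfect matchings of $2m$ points [23]. Hence $d_{2m}$ is at most the number of $N$-tuples of such matchings, up to relabeling the points. The first two matchings are determined up to relabeling by their alternating cycle lengths. These correspond to a partition of $m$, so there are at most $2^m$ choices. Each other matching has $(2m-1)!!\le m^m$ choices. Thus

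$$d_{2m}\le(2m^{N-2})^m.$$

For $m\le D/4$, the assumption on $D$ gives $2\rho^4m^{N-2}\le1/2$. The sum in (9) is therefore at most

$$\sum_{1\le m\le D/4}(2\rho^4m^{N-2})^m\le\sum_{m\ge1}2\rho^4m^{N-2}\,2^{1-m}\le C_N\rho^4.$$

Taking square roots proves the claim. □
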